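\documentclass{article}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathrm{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\PP}{\mathrm{P}}
\newcommand{\oE}{\overline{\mathrm{E}}}
\newcommand{\oP}{\overline{\mathrm{P}}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\begin{document}

\title{Necessary and sufficient Lyapunov criteria for stochastic finite-time stability under continuity of the settling time or uniqueness in law}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies finite-time stability of autonomous It\^o systems with continuous coefficients. We weaken the Lyapunov criterion of Yu, Yin and Khoo until it becomes necessary: the new criterion holds if and only if the system is stochastically finite-time stable and its settling time tends to zero in probability with the initial state. Neither uniqueness of solutions, nondegeneracy of the noise nor a finite mean settling time is assumed, and the Lyapunov function can be taken $C^\infty$. If the settling times are also uniformly integrable over bounded sets of initial states, the best Lyapunov bound equals the worst-case mean settling time. The continuity requirement is then removed for scalar systems and, by means of multiple Lyapunov functions, for systems with uniqueness in law or with noise that is nondegenerate away from the origin. Two examples show that the criteria are strictly more general than those of Yu, Yin and Khoo.
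\end{abstract}

\textbf{Keywords:} Finite-time stability; Converse Lyapunov theorem; Multiple Lyapunov functions; Stochastic nonlinear systems.

\section{Introduction}

Lyapunov functions are the main tool for proving stability of stochastic differential equations \cite{Khas}. Finite-time stability asks for more than convergence: the state must arrive at a stable equilibrium after a finite time and remain there. For deterministic systems with forward uniqueness, Bhat and Bernstein \cite{BB} gave a Lyapunov criterion for this property and proved its converse when the settling time is continuous at the origin.

The first stochastic criteria \cite{CJ,YKMY} required $\LL V\le-cV^\gamma$ with $0<\gamma<1$. Yu, Yin and Khoo \cite{YYK} replaced this by $\LL V\le0$ together with an inequality in which the noise contributes to the decay. Later work treats asymptotic and finite-time convergence in one framework \cite{LDY}, time-varying systems with indefinite $\LL V$ \cite{YYK21,ZY}, and fixed-time stability \cite{Min}. These criteria are sufficient conditions. They leave open which finite-time stable systems have a Lyapunov function, and how much the resulting settling-time estimates lose.

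Converse results for diffusions are more limited. Those of Kushner \cite{Kush} concern asymptotic stability and use a weak generator. The classical $C^2$ converse theorems in \cite{Khas} need nondegenerate noise, or exponential stability and smooth coefficients; see the discussion in \cite{Mold}. Kordabad, Majumdar and Soudjani \cite{KMS} characterize almost sure reachability of a bounded \emph{open} set by Borel certificates, for well-posed weak Feller equations. Continuity of the stochastic settling time is studied in \cite{RH}. The note \cite{OY} also cites a paper on a converse theorem for stochastic finite-time stability, which we have not been able to consult.

Our aim is to obtain criteria that are both necessary and sufficient, and that consist of pointwise inequalities for smooth functions. Throughout, the system is autonomous and its coefficients are merely continuous. The contributions are the following.
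\begin{enumerate}
\item A weakened form of the criterion of \cite{YYK} is equivalent to stochastic finite-time stability with a settling time that is continuous at the origin (Theorem 1). In dimension one this continuity is automatic (Corollary 1).
\item If the settling times are moreover locally uniformly integrable, the Lyapunov estimate of their mean is exact (Theorem 2).
\item With no continuity assumption, finite-time stability is characterized by sequences of Lyapunov functions when solutions are unique in law (Theorem 4). Two functions and an absorption test suffice when the noise is nondegenerate off the origin (Theorem 5).
\end{enumerate}

The proofs adapt three known devices: Krylov's shaking of the coefficients \cite{Kry}, weak convergence of controlled Markov chains \cite{KD}, and Richberg's gluing by regularized extrema \cite{Rich,Dem}. The description of a value function as an envelope of smooth sub- or supersolutions is known from \cite{FV}; see \cite{HJV} for exit times from bounded domains. Here the target is a single point at which the equation degenerates, and the decay rate has to persist up to that point.

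Section 2 collects preliminaries. Section 3 contains the main theorem and the exact settling-time formula. Section 4 compares them with earlier criteria. Section 5 treats multiple Lyapunov functions, and Section 6 concludes.

\textbf{Notations:} $\R_+=[0,\infty)$, $D=\R^n\setminus\{0\}$, $a^+=\max\{a,0\}$, $a\wedge b=\min\{a,b\}$, and $S[r,R]=\{x:r\le|x|\le R\}$. A \emph{cutoff} for $S[r,R]$ is a continuous function with values in $[0,1]$ that equals $1$ on $S[r,R]$ and vanishes outside $S[r/2,2R]$. The class $\mathcal V$ consists of the continuous, positive definite, radially unbounded functions on $\R^n$ that are $C^2$ on $D$. We abbreviate lower semicontinuous to l.s.c.

\section{Preliminary results}

We consider the system
\begin{equation}\label{sys}
dx=f(x)\,dt+g(x)\,dB(t),\qquad x(0)=x_0\in\R^n,
\end{equation}
driven by an $m$-dimensional Brownian motion, where $f$ and $g$ are continuous and vanish at the origin. Its generator is $\LL V=V_xf+\frac12\mathrm{Tr}\{g^TV_{xx}g\}$.

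A \emph{solution} means a weak solution up to its explosion time $\zeta$, the limit of the exit times from large balls. There is at least one from every initial state \cite[Chapter IV]{IW}, and there may be many. We write $\oE_x$ and $\oP_x$ for the suprema of an expectation and a probability over all solutions starting at $x$. The settling time and the occupation times are
\[
\tau=\inf\{t<\zeta:x(t)=0\},\qquad N(\Lambda)=\int_0^{\tau\wedge\zeta}I\{x(t)\in\Lambda\}\,dt,\qquad N_r=N(\{|x|\le r\}),
\]
with $\inf\emptyset=\infty$. We use the following standard facts.

\textbf{Lemma 1} \cite[Chapters 1, 4, 6, 7, 10]{SV}\textbf{:}

(a) Let $\sigma$ be a stopping time. On $\{\sigma<\zeta\}$, the conditional law of $x(\sigma+\cdot)$ given the past is almost surely the law of a solution starting at $x(\sigma)$.

(b) It\^o processes with uniformly bounded initial values and coefficients have tight laws on $C(\R_+;\R^n)$. If $f$ and $g$ are bounded, the laws of solutions of (\ref{sys}) are exactly the solutions of the martingale problem for $\LL$, and those starting in a given compact set form a weakly compact set.

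(c) A martingale problem with bounded continuous coefficients and a uniformly positive definite diffusion matrix is well posed. Its semigroup maps bounded Borel functions to continuous ones at positive times. Any solution of a martingale problem whose coefficients agree with these on a bounded open set has the same law up to the exit from that set.

A time change reduces (\ref{sys}) to bounded coefficients. Put $\theta=[(1+|x|)(1+|f|+|g|^2)]^{-1}\le1$ and consider the \emph{slowed system}
\begin{equation}\label{slow}
dy=\theta(y)f(y)\,ds+\sqrt{\theta(y)}\,g(y)\,dB(s).
\end{equation}
Its generator is $\theta\LL$. Its coefficients are bounded and uniformly continuous, so its solutions do not explode. The relation $x(t)=y(s)$ with $t=\int_0^s\theta(y(v))\,dv$ is a bijection between the solution laws of (\ref{slow}) and (\ref{sys}). It preserves the ranges of paths, and $\int_0^\zeta\ell(x)\,dt=\int_0^\infty(\theta\ell)(y)\,ds$ for Borel $\ell\ge0$.

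\textbf{Lemma 2:} (a) Let $W\in C^2(D)$ satisfy $W\ge0$ and $\LL W\le0$. For every solution with $x_0\ne0$ and every $M>0$,
\[
\E\int_0^{\tau\wedge\zeta}|\LL W(x(t))|\,dt\le W(x_0),\qquad
\PP\Big(\sup_{t<\tau\wedge\zeta}W(x(t))\ge M\Big)\le\frac{W(x_0)}M.
\]
(b) If $\Lambda$ is closed and $\oP_x(N(\Lambda)>T)\le\frac12$ for all $x\in\Lambda$, then $\oE_xN(\Lambda)\le2T$ for all $x\in\R^n$.

\textbf{Proof:} (a) By It\^o's formula, $W(x(t))+\int_0^t|\LL W|\,ds$, stopped on leaving $S[1/k,k]$, is a nonnegative martingale. Take expectations, use the maximal inequality, and let $k\to\infty$.

(b) When the accumulated time in $\Lambda$ first exceeds $kT$, the state lies in $\Lambda$. Lemma 1(a) gives $\PP(N(\Lambda)>(k+1)T)\le\frac12\PP(N(\Lambda)>kT)$ for $k\ge0$. Summing over $k$ proves the claim. \hfill$\square$

\section{A necessary and sufficient finite-time stability theorem}

We first fix the notion of stability and state the main theorem. Its proof is followed by the exact settling-time formula.

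\textbf{Definition 1:} System (\ref{sys}) is \emph{stochastically finite-time stable} if

(i) every solution satisfies $\tau<\infty$ and $x(t)=0$ for all $t\ge\tau$, almost surely;

(ii) $\oP_x(\sup_t|x(t)|\ge r)\to0$ as $x\to0$, for every $r>0$.

Its settling time is \emph{continuous at the origin} if $\oP_x(\tau>t)\to0$ as $x\to0$, for every $t>0$.

\textbf{Remark 1:} Properties (i) and (ii) are those of \cite{YYK}, with two conventions made explicit. Explosion is not excluded in advance, and the estimate in (ii) is uniform over solutions.

The first ingredient of our criterion is an approximate form of the inequality $\LL V\le0$.

\textbf{Condition (A):} For all $r,\eps>0$ there is a nonnegative $Z\in C^2(\R^n)$ with $Z(0)\le\eps$, $Z\ge1$ on $|x|=r$, and $\LL Z\le\eps$ on $|x|\le r$.

We call a pair $(V,K)$ \emph{admissible} if $V\in\mathcal V$, the function $K:(0,\infty)\to(0,\infty)$ is $C^1$, and
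\[
\Phi(v)=\int_0^v\frac{ds}{K(s)}
\]
is finite for every $v$ and tends to infinity with $v$. The pair is \emph{smooth} if also $V\in C^\infty(\R^n)$ and $K'\ge0$.

\textbf{Theorem 1:} For system (\ref{sys}) the following are equivalent.

(a) The system is stochastically finite-time stable and its settling time is continuous at the origin.

(b) Condition (A) holds, and there are an admissible pair $(V,K)$ and a nonincreasing function $c:\R_+\to(0,\infty)$ such that
\begin{equation}\label{main}
K(V)\big[c(V)K(V)+\LL V\big]\le\frac{K'(V)}2|V_xg|^2\qquad\text{on }D.
\end{equation}

(c) Statement (b) holds with a smooth pair.

Under (b), for all $t,M>0$,
\begin{equation}\label{tail}
\oP_{x_0}(\tau>t)\le\Phi(V(x_0))\Big(\frac1{\Phi(M)}+\frac1{t\,c(M)}\Big).
\end{equation}
If $c$ is constant, then also
\begin{equation}\label{mean}
\oE_{x_0}\tau\le\frac1c\int_0^{V(x_0)}\frac{ds}{K(s)}.
\end{equation}

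\textbf{Remark 2:} As computed in \cite{YYK}, the function $F=\Phi(V)$ satisfies
\[
\LL F=\frac{\LL V}{K(V)}-\frac{K'(V)}{2K(V)^2}|V_xg|^2.
\]
Thus (\ref{main}) says exactly that $\LL F\le-c(V)$ on $D$.

\textbf{Remark 3:} By Lemma 4 below, (A) is automatic when solutions are unique in law. It also holds if some $V\in\mathcal V$ has $\LL V\le0$ on $D$ and $|V_xg|^2\le C_rV$ on each set $0<|x|\le r$. This follows from the device of Yamada and Watanabe \cite{YW}. Let $v=\min_{|x|=r}V$. Choose a continuous $\varphi''$ with compact support in $(0,v/2)$ such that $0\le\varphi''(s)\le2\eps/(C_rs)$ and $\int\varphi''=2/v$. With $\varphi(0)=\varphi'(0)=0$, the function $Z=\varphi(V)$ has the required properties.

The proof of Theorem 1 needs several lemmas. The first turns a probabilistic bound into a smooth function on a compact set. It assumes no stability.

\textbf{Lemma 3:} Let $\Lambda\subset\R^n$ be compact, and let $\ell,\psi\ge0$ be continuous with compact support. Let $b$ be a bounded l.s.c.\ function on $\Lambda$ such that
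\[
u(x):=\oE_x\Big[1-\exp\Big(-\int_0^\zeta\ell(x(t))\,dt\Big)+\sup_{t<\zeta}\psi(x(t))\Big]\le b(x),\qquad x\in\Lambda.
\]
For every $\eps>0$ there is $W\in C^\infty(\R^n)$ with $W\ge\psi$ on $\R^n$ and
\[
W\le b+\eps,\qquad \LL W\le-\ell\,(1-W)+\eps\qquad\text{on }\Lambda.
\]

\textbf{Proof:} Passing to (\ref{slow}) and replacing $\ell$ by $\theta\ell$ leaves $u$ unchanged. The conclusion for that system, with tolerance $\eps\min_\Lambda\theta$, implies the stated one. We may therefore assume that $f$ and $g$ are bounded and uniformly continuous. Fix $\lambda>0$ with $\lambda(\sup b+\eps)\le\eps/2$, and put $q=\lambda+\ell$.

\emph{Step 1: construction.} For $0<\delta<1$ and $h=\delta^5$, consider the equation
\begin{equation}\label{bell}
w(x)=\max\Big\{\psi(x),\ h\ell(x)+e^{-hq(x)}\max_{|z|\le\delta}\E\,w\big(x+hf(x+z)+g(x+z)B(h)\big)\Big\}.
\end{equation}
Its right-hand side is a contraction on the bounded continuous functions. It preserves the bounds $0\le w\le\sup\psi+\lambda^{-1}e^\lambda\sup\ell$. Hence there is a solution $w_\delta$ obeying these bounds, which do not depend on $\delta$.

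Let $W_\delta=w_\delta*\rho_\delta$, where $\rho_\delta$ is a standard mollifier supported in $|z|\le\delta$. The derivatives of $W_\delta$ up to order four are $O(\delta^{-4})$. Here and below, error terms are uniform in $x$ as $\delta\to0$. Using (\ref{bell}) at the point $x-z$ with the choice $z$, we get
\[
w_\delta(x-z)\ge h\ell(x-z)+e^{-hq(x-z)}\,\E\,w_\delta\big(x-z+hf(x)+g(x)B(h)\big).
\]
Multiply by $e^{hq(x-z)}$, integrate against $\rho_\delta(z)$, and use the uniform continuity of $\ell$. This gives
\[
\E\,W_\delta\big(x+hf(x)+g(x)B(h)\big)\le W_\delta(x)+h\big(q(x)W_\delta(x)-\ell(x)+o(1)\big).
\]
By It\^o's formula, applied twice with the coefficients frozen at $x$, the left-hand side equals $W_\delta(x)+h\LL W_\delta(x)+O(h^2\delta^{-4})$. Since $h\delta^{-4}=\delta$,
\begin{equation}\label{super}
\LL W_\delta\le-\ell\,(1-W_\delta)+\lambda W_\delta+o(1).
\end{equation}
Also $W_\delta\ge\psi-o(1)$. After adding a nonnegative constant of size $o(1)$, we have $W_\delta\ge\psi$, and (\ref{super}) still holds.

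\emph{Step 2: upper bound.} We claim that
\begin{equation}\label{usc}
\limsup_{j\to\infty} w_{\delta_j}(x_j)\le u(x)\qquad\text{whenever }\delta_j\to0,\ x_j\to x.
\end{equation}
For $\delta=\delta_j$, let $z(\cdot)$ be a Borel maximizer in (\ref{bell}). Define $X^j$ by $X^j(0)=x_j$ and
\[
dX^j=f(Y)\,dt+g(Y)\,dB,\qquad Y(t)=X^j(kh)+z(X^j(kh))\quad\text{for }kh\le t<(k+1)h.
\]
Iterate (\ref{bell}) until the first $k$ with $w_\delta(X^j(kh))=\psi(X^j(kh))$. Since $q\ge\lambda$, this yields $w_\delta(x_j)\le\E J_h(X^j)$, where
\[
J_h(\omega)=\sum_{k\ge0}h\,\ell(\omega(kh))\exp\Big(-h\sum_{i<k}q(\omega(ih))\Big)+\sup_{k\ge0}e^{-\lambda kh}\psi(\omega(kh)).
\]
These functionals are uniformly bounded. If $h\to0$ and $\omega_h\to\omega$ locally uniformly, then $J_h(\omega_h)$ tends to
\[
\int_0^\infty\ell(\omega(t))e^{-\int_0^tq(\omega)\,ds}\,dt+\sup_te^{-\lambda t}\psi(\omega(t))
\le1-e^{-\int_0^\infty\ell(\omega)\,dt}+\sup_t\psi(\omega(t)).
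\]
The laws of $X^j$ are tight, and $\E|Y(t)-X^j(t)|\le\delta+O(\sqrt h)$. For $\varphi\in C_c^\infty(\R^n)$, the process $\varphi(X^j(t))-\int_0^t\LL\varphi(X^j)\,ds$ therefore differs from a martingale by a term that tends to zero in $L^1$. So every limit law solves the martingale problem from $x$. Skorokhod's representation and bounded convergence, along a subsequence attaining the upper limit, prove (\ref{usc}).

Now $W_\delta(x)\le\max_{|z|\le\delta}w_\delta(x-z)+o(1)$. As $\Lambda$ is compact and $b$ is l.s.c., (\ref{usc}) implies $W_\delta\le b+\eps$ on $\Lambda$ for small $\delta$. Then $\lambda W_\delta\le\eps/2$ on $\Lambda$, and (\ref{super}) finishes the proof. \hfill$\square$

We shall usually take $b$ equal to one constant on a compact set and to a larger constant elsewhere. Such a function is l.s.c.

\textbf{Lemma 4:} Condition (A) holds if and only if zero is the only solution starting at the origin. If (A) holds and some $U\in\mathcal V$ has $\LL U\le0$ on $D$, then every solution is almost surely bounded and vanishes after $\tau$, and Definition 1(ii) holds.

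\textbf{Proof:} Assume (A), and let $\sigma$ be the time at which a solution from the origin reaches $|x|=r$. Then $\PP(\sigma\le t)\le\E Z(x(t\wedge\sigma))\le\eps(1+t)$. Since $\eps$, $t$ and $r$ are arbitrary, the solution is zero.

Conversely, apply Lemma 3 on the ball $|x|\le r$ with $\ell=0$. Take $0\le\psi\le1$ with $\psi(0)=0$ and $\psi=1$ on $|x|=r$, and take $b(0)=0$ and $b=1$ elsewhere.

The last assertion follows from Lemma 1(a) at time $\tau$ and from Lemma 2(a). \hfill$\square$

The next lemma is a multiplicative version of the regularized extremum in \cite[Chapter I, \S5]{Dem}.

\textbf{Lemma 5:} Let $(Q_k)$ be a locally finite cover of $D$ by relatively closed sets. Let $H_k\in C^\infty(D)$ be positive on $Q_k$, and let $\eta_k>0$. Call $k$ \emph{active} at $x$ if $x\in Q_k$ and $H_k(x)\le(1+\eta_j)H_j(x)$ for all $j$ with $x\in Q_j$. Suppose that whenever $k$ is active at $x$, the point $x$ is interior to $Q_k$ and $\LL H_k(x)\le0$. Then there is $H\in C^\infty(D)$ with
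\[
\min_{k:\,x\in Q_k}H_k(x)\le H(x)\le\min_{k:\,x\in Q_k}(1+\eta_k)H_k(x),\qquad
\LL H(x)\le\max_{k\text{ active at }x}\LL H_k(x).
\]

\textbf{Proof:} Take independent random variables $\xi_k$ with smooth densities supported in $[1,1+\eta_k]$. Put $H(x)=\E\min_{k:\,x\in Q_k}\xi_kH_k(x)$. The two-sided bound is immediate.

Fix $x$, and let $I$ be the set of indices active at $x$. An index $i$ minimizing $(1+\eta_i)H_i(x)$ subject to $x\in Q_i$ belongs to $I$. Every inactive $k$ with $x\in Q_k$ satisfies $H_k>(1+\eta_i)H_i$ near $x$. Hence, near $x$,
\[
H=\mu\big((H_k)_{k\in I}\big),\qquad \mu(t)=\E\min_{k\in I}\xi_kt_k.
\]
The function $\mu$ is concave. It is smooth on $(0,\infty)^I$, as one sees by taking $\xi_kt_k$ as variables of integration. Its derivatives $\partial_k\mu=\E[\xi_k;\ k\text{ attains the minimum}]$ are nonnegative and sum to at least $1$. By concavity, the second-order term in the chain rule is nonpositive. Thus $\LL H\le\sum_{k\in I}\partial_k\mu\,\LL H_k\le\max_{k\in I}\LL H_k$ at $x$. \hfill$\square$

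In Lemmas 6--8, system (\ref{sys}) is assumed to be stochastically finite-time stable.

\textbf{Lemma 6:} (a) For every $r$, $\sup_{|x|\le r}\oP_x(\sup_t|x(t)|\ge R)\to0$ as $R\to\infty$.

(b) For every compact $\Lambda\subset D$, $\sup_{x\in\R^n}\oE_xN(\Lambda)<\infty$.

(c) There is $U\in\mathcal V$, smooth on $D$, with $\LL U<0$ on $D$.

\textbf{Proof:} It suffices to prove (a) and (b) for the slowed system, which is also finite-time stable and has larger occupation times. Given $r,\eta,\eps>0$, choose $\delta>0$ such that solutions starting in $|y|\le\delta$ satisfy $\PP(\sup_s|y(s)|\ge\eta)\le\eps$.

The solution laws starting in $|y|\le r$ form a compact set. On this set, $\PP(\inf_{s\le T}|y(s)|\ge\delta)$ is upper semicontinuous, because the event is closed. It decreases to zero as $T\to\infty$, and by Dini's theorem it does so uniformly. Restarting at the entrance into $|y|\le\delta$, we find $T$ such that
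\[
\PP\Big(\sup_{s\ge T}|y(s)|\ge\eta\Big)\le2\eps\qquad\text{for all solutions with }|y(0)|\le r.
\]
Together with tightness on $[0,T]$, this proves (a). Taking $\Lambda\subset S[\eta,r]$ and $\eps=1/4$, we obtain (b) from Lemma 2(b).

For (c), use (a) and Definition 1(ii) to choose radii $r_k$, $k\in\mathrm Z$, such that $r_{k+1}\ge4r_k$ and
\[
\oP_x\Big(\sup_t|x(t)|\ge r_{k+1}/2\Big)\le\frac1{32}\qquad\text{for }|x|\le r_k.
\]
Fix $k$ and put $Q_k=S[r_{k-1},r_{k+2}]$. Take $0\le\psi\le\frac12$ with $\psi=\frac12$ on $|x|=r_{k+2}$ and $\psi=0$ on $|x|\le r_{k+2}/2$. By (b), a small positive multiple $\ell$ of a cutoff for $Q_k$ satisfies $\oE_x\int\ell\,dt\le1/128$ for all $x$. In Lemma 3 we then have $u\le3/128$ on $|x|\le r_{k+1}$, and $u\le65/128$ everywhere.

With a small tolerance, that lemma gives $W\ge\psi$ such that $W\le1/32$ on $S[r_{k-1},r_{k+1}]$, while $W\le3/4$ and $\LL W<0$ on $Q_k$. Put $H_k=4^k(1+32W)$. Then
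\[
H_k\ge4^k,\qquad H_k\le2\cdot4^k\ \text{ on }S[r_{k-1},r_{k+1}],\qquad H_k\ge17\cdot4^k\ \text{ on }|x|=r_{k+2}.
\]
Consequently $\frac32H_{k-1}<H_k$ on $|x|=r_{k-1}$, and $\frac32H_{k+1}<H_k$ on $|x|=r_{k+2}$. Lemma 5 applies with $\eta_k=\frac12$. It yields a smooth $U$ with $\LL U<0$ and $4^{k-2}\le U\le3\cdot4^k$ on $S[r_k,r_{k+1}]$. Setting $U(0)=0$ gives $U\in\mathcal V$. \hfill$\square$

This $U$ gives no information on the settling time, since $\LL U$ may tend to zero at the origin. We use it to extend the functions of Lemma 3 to all of $D$ and to add them up.

\textbf{Lemma 7:} Let $\ell\ge0$ be continuous with compact support in $D$. Let $b$ be bounded and l.s.c.\ on $\R^n$, and let $R_0,\eps>0$.

(a) Suppose $\oE_x[1-e^{-\int_0^\tau\ell\,dt}]\le b(x)$ for all $x$. Then there is a positive $W\in C^\infty(D)$, tending to zero at the origin, such that $W\le b+\eps$ on $0<|x|\le R_0$ and $\LL W\le-\ell\,(1-3W)^+$ on $D$.

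(b) Suppose $\oE_x\int_0^\tau\ell\,dt\le b(x)$ for all $x$. Then the same holds with $\LL W\le-\ell$ on $D$.

\textbf{Proof:} Enlarge $R_0$ so that $\ell$ is supported in $|x|\le R_0$.

(a) Let $0<\eta\le\frac12$. Choose $C>0$ with $CU>1$ on the support of $\ell$. Then choose $r<R_0<R$ such that $2CU<\eta$ on $|x|\le r$ and $\eta U>1$ on $|x|=R$. Apply Lemma 3 on $Q_1=S[r,R]$ with $\psi=0$ and tolerance $\eta\min\{1,\min_{Q_1}|\LL U|\}$, and call the result $W^0$. Put
\[
H_1=W^0+\eta(1+U),\qquad H_2=CU,\qquad H_3=\tfrac23,\qquad Q_2=Q_3=D,\qquad \eta_1=\eta_2=\eta_3=\eta.
\]
On $Q_1$ we have $\LL H_1\le-\ell\,(1-W^0)\le-\ell\,(1-H_1)$.

An active index $k$ has $H_k\le(1+\eta)H_3\le1$. Therefore $\LL H_1\le0$ wherever index 1 is active, index 1 is inactive on $|x|=R$, and index 2 is inactive on the support of $\ell$. Index 1 is also inactive on $|x|=r$, where $(1+\eta)H_2<\eta\le H_1$. Lemma 5 gives a smooth $W$ with $0<W\le2CU$ and $\LL W\le0$.

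Suppose $\ell(x)>0$ and $W(x)<\frac13$. Then index 3 is inactive at $x$, so only index 1 is active. Hence $H_1(x)\le W(x)$ and $\LL W(x)\le-\ell(x)(1-W(x))$. This proves the differential inequality.

Finally, $W\le\eta$ on $0<|x|\le r$, and $W\le(1+\eta)(b+\eta(2+U))$ on $S[r,R_0]$. Both bounds are at most $b+\eps$ if $\eta$ was chosen small enough.

(b) Apply (a) to $s\ell$, $sb$ and $s\eps/2$, obtaining $W_s$. With $\beta=\sup b+\eps$, we have $W_s\le s\beta$ on the support of $\ell$. For small $s>0$, the function $W=W_s/[s(1-3s\beta)]$ has the required properties. \hfill$\square$

A uniformly convergent series of such functions need not be differentiable. Richberg's argument \cite{Rich} repairs this.

\textbf{Lemma 8:} Let $W_j\in C^\infty(D)$ be nonnegative, with $\LL W_j\le-\ell_j\le0$. Suppose that the supports of the $\ell_j$ are locally finite in $D$, and that $G=\sum_jW_j$ converges locally uniformly on $D$. For every $\eps>0$ there is $F\in C^\infty(D)$ with
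\[
G+\eps U\le F\le G+2\eps U,\qquad \LL F\le-\sum_j\ell_j+\eps\LL U.
\]

\textbf{Proof:} For $k\in\mathrm Z$, let $Q_k=S[2^{k-1},2^{k+2}]$ and $Q_k'=S[2^k,2^{k+1}]$. Take a smooth $\varphi_k$ with values in $[-1,1]$, equal to $-1$ on $Q_k'$ and to $1$ on $\partial Q_k$. Choose $\alpha_k>0$ such that $2\alpha_k\le\eps U$ and $\alpha_k|\LL\varphi_k|\le\eps|\LL U|$ on $Q_k$.

Let $G_k$ be a partial sum of $G$ that is within $\alpha_k/2$ of $G$ on $Q_k$ and includes every $j$ with $\ell_j\not\equiv0$ on $Q_k$. Put $H_k=G_k+2\eps U+\alpha_k\varphi_k$. On $Q_k$,
\[
H_k\ge G+\eps U,\qquad \LL H_k\le-\sum_j\ell_j+\eps\LL U.
\]
Moreover, $H_k>G+2\eps U$ on $\partial Q_k$, while $(1+\eta_k)H_k<G+2\eps U$ on $Q_k'$ for small $\eta_k>0$. The sets $Q_k'$ cover $D$, so $k$ is never active on $\partial Q_k$. Lemma 5 gives $F$. \hfill$\square$

We can now prove the main theorem.

\textbf{Proof of Theorem 1:} Clearly (c) implies (b).

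\emph{(b) implies (a).} The function $F=\Phi(V)$ belongs to $\mathcal V$, and $\LL F\le-c(V)$ on $D$. By Lemma 4, solutions do not explode and vanish after $\tau$, and Definition 1(ii) holds. Let $x_0\neq0$. By Lemma 2(a), the event $\{\sup_tV(x(t))\ge M\}$ has probability at most $F(x_0)/\Phi(M)$. Off this event, $c(M)\tau\le\int_0^\tau|\LL F|\,dt$, and the integral has mean at most $F(x_0)$. This proves (\ref{tail}).

Letting $t\to\infty$ and then $M\to\infty$ in (\ref{tail}) shows that $\tau<\infty$ almost surely. Letting $x_0\to0$ shows continuity at the origin. For constant $c$, (\ref{mean}) follows directly from Lemma 2(a).

\emph{(a) implies (c).} Condition (A) holds by Lemma 4. Fix $\eps>0$. By continuity of the settling time, there are radii $r_j\downarrow0$, $j\ge1$, such that $\oP_x(\tau>\eps2^{-j-1})\le\frac12$ for $|x|\le2r_j$. Lemma 2(b) gives
\[
\oE_xN_{2r_j}\le\eps2^{-j}\qquad\text{for all }x\in\R^n.
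\]
Let $\chi_j$ be a cutoff for $S[r_{j+1},r_j]$, and fix $R_0>0$. Lemma 7(b) provides positive smooth functions $W_j$, tending to zero at the origin, with
\begin{equation}\label{inner}
\LL W_j\le-\chi_j\ \text{ on }D,\qquad W_j\le\eps2^{1-j}\ \text{ on }0<|x|\le R_0+j.
\end{equation}
Their sum converges uniformly on bounded subsets of $D$, and so tends to zero at the origin. Lemma 8 gives $F\in\mathcal V$, smooth on $D$, such that $\LL F<0$ on $D$ and $\LL F\le-1$ on $0<|x|\le r_1$.

It remains to flatten $F$ at the origin, a familiar step in deterministic converse theorems \cite{LSW}. Let $\gamma$ be smooth and convex, with $\gamma=0$ on $(-\infty,0]$ and $\gamma'>0$ on $(0,\infty)$. Each function $\gamma(F-1/j)$ vanishes near the origin and is therefore smooth on $\R^n$. Choose $a_j>0$ so small that $a_j\gamma(F-1/j)$ and $a_j\gamma(\cdot-1/j)$ have $C^j$ norm at most $2^{-j}$ on $|x|\le j$ and on $[0,j]$, respectively. Put
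\begin{equation}\label{flat}
\phi(s)=\sum_{j\ge1}a_j\gamma(s-1/j),\qquad V=\phi(F),\qquad K=\phi'\circ\phi^{-1}.
\end{equation}
Then $\phi$ is a smooth convex bijection of $\R_+$ with $\phi'>0$ on $(0,\infty)$. Hence $(V,K)$ is a smooth admissible pair, and $\Phi(V)=F$. Define
\[
c(s)=\min\big\{1,\ \inf\{-\LL F(x):x\in D,\ V(x)\le s\}\big\}.
\]
This function is nonincreasing. It is positive because $\{|x|\ge r_1,\ V\le s\}$ is a compact subset of $D$. By Remark 2, (\ref{main}) holds. \hfill$\square$

We next show that (\ref{mean}) loses nothing when the pair is chosen well.

\textbf{Theorem 2:} Let (\ref{sys}) be stochastically finite-time stable.

(a) Suppose that the settling time is continuous at the origin and that, for each $r$, the settling times of all solutions with $|x_0|\le r$ are uniformly integrable. Then, for every $x_0$,
\begin{equation}\label{exact}
\oE_{x_0}\tau=\inf_{(V,K)}\int_0^{V(x_0)}\frac{ds}{K(s)}<\infty,
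\end{equation}
where the infimum is over the smooth admissible pairs satisfying (\ref{main}) with $c\equiv1$.

(b) If solutions are unique in law, then (\ref{exact}) holds for every $x_0$ if and only if $x\mapsto\E_x\tau$ is finite and continuous on $\R^n$.

\textbf{Proof:} (a) One inequality is (\ref{mean}). For the other, note that $N(\{|\cdot|\ge R\})\le\tau\,I\{\sup_t|x(t)|\ge R\}$. Uniform integrability and Lemma 6(a) give $\oE_x\tau<\infty$ and
\begin{equation}\label{far}
\lim_{R\to\infty}\ \sup_{|x|\le r}\oE_xN(\{|\cdot|\ge R\})=0\qquad\text{for every }r.
\end{equation}
These are the only consequences of uniform integrability that we use.

Fix $x_0\ne0$ and $\eps>0$, and take $r_j$ and $W_j$ as in (\ref{inner}) with $R_0=|x_0|$. Choose $R_j\uparrow\infty$, $j\geq1$, with $R_1>r_1$, such that the mean time spent in $|x|\ge R_j/2$ is at most $\eps2^{-j}$ for solutions starting in $|x|\le R_0+j$. Let $\chi_j'$ be a cutoff for $S[R_j,R_{j+1}]$, and let $\chi_0$ be a cutoff for $S[r_1,R_1]$. Lemmas 6(b) and 7(b) give positive smooth functions, tending to zero at the origin, with
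\begin{align*}
\LL W_j'&\le-\chi_j', & W_j'&\le\eps2^{1-j}\ \text{ on }0<|x|\le R_0+j,\\
\LL W_0&\le-\chi_0, & W_0(x_0)&\le\oE_{x_0}\tau+\eps.
\end{align*}
All these cutoffs together sum to at least $1$ on $D$. Lemma 8, applied to $W_0+\sum_{j\ge1}(W_j+W_j')$, gives $F\in\mathcal V$, smooth on $D$, with
\[
\LL F\le-1,\qquad F(x_0)\le\oE_{x_0}\tau+\eps\,(5+2U(x_0)).
\]
Formula (\ref{flat}) converts $F$ into a smooth pair, and letting $\eps\to0$ proves (\ref{exact}). Since such pairs exist, both sides vanish at $x_0=0$.

(b) Let $T(x)=\E_x\tau$, and let $\hat\chi_k$ be cutoffs increasing to $1$ on $D$. By uniqueness and Lemma 1(b), the law of the slowed solution is weakly continuous in its initial state. Hence the functions $T_k(x)=\E_x\int_0^k(\theta\hat\chi_k)(y(s))\,ds$ are continuous. They increase to $T$, so $T$ is l.s.c. If (\ref{exact}) holds, then $T$ is also a finite infimum of continuous functions, and is therefore continuous.

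Conversely, let $T$ be finite and continuous. Since $T(0)=0$, the settling time is continuous at the origin. By Dini's theorem, $T-T_k\to0$ locally uniformly. The mean time spent outside the support of $\hat\chi_k$ before $\tau$ is at most $T-T_k$. Thus (\ref{far}) holds, and the proof of (a) applies. \hfill$\square$

\textbf{Remark 4:} The uniform integrability in Theorem 2 holds whenever $\sup_x\oE_x\tau<\infty$, that is, for fixed-time stable systems. Indeed, Markov's inequality and Lemma 1(a) then give $\tau$ a uniform geometric tail.

\section{Comparisons with the existing results}

We recall the result being improved.

\textbf{Theorem 3} \cite[Theorem 1]{YYK}\textbf{:} Let $V\in\mathcal V\cap C^2(\R^n)$ satisfy $\LL V\le0$ on $\R^n$. Let $K>0$ be $C^1$ on $(0,\infty)$, with $K'\ge0$ and $\Phi$ finite. If (\ref{main}) holds with a constant $c>0$, then (\ref{sys}) is stochastically finite-time stable and (\ref{mean}) holds.

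This is a special case of Theorem 1. Condition (A) holds with $Z=V/\min_{|x|=r}V$. Define $K_\eps$ by $1/K_\eps=1/K+\eps$. Then $(V,K_\eps)$ is admissible, and it satisfies (\ref{main}) because $\LL(\Phi(V)+\eps V)\le-c$. Letting $\eps\to0$ recovers (\ref{mean}).

For scalar systems, Theorem 1 describes finite-time stability with no side condition.

\textbf{Corollary 1:} Let $n=1$. Then (\ref{sys}) is stochastically finite-time stable if and only if statement (b), or equivalently (c), of Theorem 1 holds.

\textbf{Proof:} Suppose that the system is finite-time stable but its settling time is not continuous at the origin. By symmetry, we may assume that there are $t_0,\eps>0$ and solutions from points $x_k\downarrow0$ with $\PP(\tau>t_0)>\eps$. The hitting time of a level $a$ increases to $\tau$ as $a\downarrow0$. Passing to a subsequence, we may therefore assume that the $k$th solution needs more than time $t_0$ to reach $x_{k+1}$ with probability greater than $\eps$.

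Run independent copies of these solutions in succession, stopping the $k$th at $x_{k+1}$. By the second Borel--Cantelli lemma, the total duration is almost surely infinite. The result is a solution that never reaches zero, a contradiction. \hfill$\square$

Theorem 1 goes beyond the earlier criteria in two respects.

\textbf{(I)} Its hypotheses are weaker than those of Theorem 3. The function $V$ need not be $C^2$ at the origin, $\LL V$ may be positive, $K$ need not be monotone, and the rate $c(V)$ may decay at infinity. The last point admits settling times of infinite mean. These are excluded by \cite{YYK} and by \cite[Theorems 1 and 2]{ZY}, whose hypotheses force $\E\tau<\infty$.

\textbf{(II)} The class of systems it covers cannot be enlarged without losing its conclusion. Suppose any criterion proves that (\ref{sys}) is finite-time stable and bounds $\oE_x\tau$ by a quantity tending to zero with $x$. Then a smooth pair satisfying (\ref{main}) exists. Under the hypotheses of Theorem 2(a), no valid estimate of $\oE_{x_0}\tau$ is smaller than the infimum of the bounds (\ref{mean}).

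\textbf{Example 1:} Consider the classical scalar equation
\[
dx=|x|^\beta\,dB(t),\qquad 0<\beta<1.
\]
A $C^2$ function with $\LL V\le0$ is concave on $\R$, and so cannot be positive definite. Hence neither Theorem 3 nor the two-function criterion \cite[Theorem 3]{YYK} applies.

Take $V=|x|$ and $K(s)=s^{1-p}$, where $0<p<1$ and $p\le2-2\beta$. Then (\ref{main}) holds with
\[
c(s)=\tfrac{1-p}2\,\max\{1,s\}^{\,p+2\beta-2}.
\]
For $\beta\ge\frac12$, Remark 3 gives (A), so the system is finite-time stable. The Green function of Brownian motion on a half-line gives $\E\tau=\int_0^\infty2(|x_0|\wedge v)v^{-2\beta}\,dv$.

\textbf{Case 1.} Let $\beta>\frac12$ and $p=2-2\beta$. Then $c$ is constant, and (\ref{mean}) reads
\[
\E\tau\le\frac{|x_0|^{2-2\beta}}{(1-\beta)(2\beta-1)}.
\]
This is the exact value of the integral.

\textbf{Case 2.} Let $\beta=\frac12$. Theorem 1 applies although $\E\tau=\infty$ for $x_0\neq0$. Thus $c$ cannot be required to be constant in that theorem.

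\textbf{Case 3.} Let $\beta<\frac12$. Inequality (\ref{main}) still holds, but there are nonzero solutions starting at the origin \cite{Gir}. Thus (A) cannot be omitted.

\section{Multiple Lyapunov functions-based criteria}

We now drop continuity of the settling time. The following example, in the spirit of a deterministic one in \cite{BB}, shows that this requires a different criterion when $n\ge2$.

\textbf{Example 2:} In the plane, let $\Delta_k$ be the disc with centre $y_k=2^{-k}(\cos2^{-k},\sin2^{-k})$ and radius $\rho_k=4^{-k-2}$, $k\ge1$. Each ray from the origin meets at most one of these discs. Take a smooth $\kappa\ge1$ on $D$ that equals $1$ outside the discs and is at least $8/\rho_k^2$ on $|x-y_k|\le\rho_k/2$. With scalar noise and $g(0)=0$, consider
\[
dx=(\kappa(x)|x|)^{-1/2}\,x\,dB(t).
\]
The function $V=|x|$ has $\LL V=0$ and $|V_xg|^2\le V$, so Remark 3 and Lemma 4 apply. As $g$ is smooth on $D$, solutions are unique. They move along rays. On each ray, $|x(t)|$ is the process of Case 2 slowed by a bounded factor. Hence the system is finite-time stable.

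By Doob's inequality, the solution from $y_k$ remains within $\rho_k/2$ of $y_k$ up to time $1$ with probability at least $\frac12$. So the settling time is not continuous at the origin.

To cover such systems we use one function for each shell around the origin. Put
\[
p_r(x)=\oE_x\big[1-e^{-N_r}\big].
\]

\textbf{Theorem 4:} For system (\ref{sys}) the following are equivalent.

(a) The system is stochastically finite-time stable, and $p_r(x)\to0$ as $r\to0$ for each fixed $x$.

(b) Condition (A) holds, and some $U\in\mathcal V$ has $\LL U<0$ on $D$. Moreover, for each $x_0\in D$ there are radii $r_j\downarrow0$ and nonnegative functions $W_j\in C^2(D)$ such that
\begin{equation}\label{seq}
\LL W_j\le0\ \text{ on }D,\qquad \LL W_j\le-1\ \text{ on }S[r_{j+1},r_j]\cap\{W_j<1\},\qquad \sum_jW_j(x_0)<\infty.
\end{equation}
The functions $U$ and $W_j$ can be taken smooth on $D$. If solutions are unique in law, then (b) is equivalent to stochastic finite-time stability alone.

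\textbf{Proof:} Assume (b). By Lemma 4, it remains to prove that $\tau<\infty$ and $p_r(x_0)\to0$ for $x_0\in D$. Put $s_J=\sum_{j\ge J}W_j(x_0)$. For a solution from $x_0$, let $\Omega_J$ be the event that $W_j(x(t))<1$ for all $t<\tau$ and all $j\ge J$. On this event, $N_{r_J}\le\sum_{j\ge J}\int_0^\tau|\LL W_j|\,dt$. Lemma 2(a) therefore gives
\[
\PP(\Omega_J^c)\le s_J,\qquad \E[N_{r_J};\Omega_J]\le s_J.
\]
Hence $p_{r_J}(x_0)\le2s_J\to0$.

The path is bounded and $\int_0^\tau|\LL U|\,dt<\infty$ almost surely. So the time spent in $|x|\ge r_J$ is finite, and $\tau<\infty$ almost surely on $\Omega_J$. Letting $J\to\infty$ proves (a).

Assume (a). Lemmas 4 and 6 give (A) and $U$. Suppose that compact sets $\Lambda_j\subset D$ and radii $r_j\downarrow0$ satisfy
\begin{equation}\label{choice}
p_{2r_j}\le2^{-j}\quad\text{on }\Lambda_j.
\end{equation}
Let $\chi_j$ be a cutoff for $S[r_{j+1},r_j]$. Apply Lemma 7(a) with $\ell=\chi_j$ and $\eps=2^{-j}$, taking $b=2^{-j}$ on $\Lambda_j$ and $b=1$ elsewhere. Multiplying the result by $6$, we obtain a positive $W_j\in C^\infty(D)$ with
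\begin{equation}\label{shell}
\LL W_j\le-3\chi_j(2-W_j)^+\ \text{ on }D,\qquad W_j\le12\cdot2^{-j}\ \text{ on }\Lambda_j.
\end{equation}
By (a), we can arrange (\ref{choice}) with $\Lambda_j=\{x_0\}$. Then (\ref{shell}) implies (\ref{seq}).

Finally, $\tau<\infty$ implies $N_r\downarrow0$ along the path. Under uniqueness in law, $p_r(x)$ is a single expectation, so it tends to zero by bounded convergence. \hfill$\square$

For nondegenerate noise, the sequence can be merged into one function that does not depend on $x_0$.

\textbf{Theorem 5:} Suppose that (A) holds and that there are $U\in\mathcal V$, a nonnegative $W\in C^2(D)$ and a nonincreasing $c:\R_+\to(0,\infty)$ with
\begin{equation}\label{two}
\LL U\le0,\qquad \LL W\le-c(W)\qquad\text{on }D.
\end{equation}
Then (\ref{sys}) is stochastically finite-time stable. If $g(x)g(x)^T$ is positive definite for every $x\ne0$, these conditions are also necessary, and $U$ and $W$ can be taken smooth on $D$.

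\textbf{Proof:} Assume (A) and (\ref{two}), and let $x_0\ne0$. By Lemmas 4 and 2(a), there is no explosion, and both $M=\sup_{t<\tau}W(x(t))$ and $\int_0^\tau c(W(x(t)))\,dt$ are almost surely finite. The integral is at least $c(M)\tau$, so $\tau<\infty$. The rest of Definition 1 follows from Lemma 4.

Conversely, let the system be finite-time stable with $gg^T$ positive definite on $D$. Lemmas 4 and 6 give (A) and $U$. On any open annulus $O$ with compact closure in $D$, the coefficients of (\ref{slow}) agree with those of a problem as in Lemma 1(c). To construct one, add to the diffusion matrix a nonnegative continuous multiple of the identity that vanishes on $O$ and equals the identity near $0$ and near infinity. It follows that solutions are unique in law up to $\tau$, and hence for all time. By Lemma 1(b), the slowed laws depend continuously on the initial state. Thus $p_r$ is Borel, and $p_r\downarrow0$ pointwise.

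We show that this convergence is uniform on each compact $\Lambda\subset D$. Choose $O\supset\Lambda$ as above. Let $\sigma$ be the exit time of the slowed solution from $O$, and let $\widehat P_t$ be the semigroup of the extended problem. For $r$ below the inner radius of $O$, Lemma 1(a) and (c) give
\[
p_r(x)\le\PP_x(\sigma\le t)+\widehat P_tp_r(x),\qquad x\in\Lambda.
\]
The first term is uniformly small for small $t>0$, since the coefficients are bounded. For fixed $t$, the second is continuous in $x$ and decreases to zero as $r\downarrow0$. By Dini's theorem it does so uniformly on $\Lambda$.

We can therefore arrange (\ref{choice}) with $\Lambda_j=S[1/j,j]$. For the functions in (\ref{shell}), the series $\sum_jjW_j$ converges locally uniformly on $D$. Lemma 8 gives $W\in C^\infty(D)$ with
\[
W\ge U+\sum_jjW_j,\qquad \LL W\le\LL U-3\sum_jj\chi_j(2-W_j)^+.
\]
Fix $s\ge0$ and an integer $J>s$. On $\{W\le s\}$ we have $W_j<1$ for all $j\ge J$. Hence $\LL W\le-1$ on the part of this set where $|x|\le r_J$. The remaining part lies in the compact set $\{|x|\ge r_J,\ U\le s\}$, where $\LL W\le\LL U<0$. So
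\[
c(s)=\min\big\{1,\ \inf\{-\LL W(x):W(x)\le s\}\big\}
\]
is positive and nonincreasing, and (\ref{two}) holds. \hfill$\square$

\textbf{Remark 5:} The two-function criterion \cite[Theorem 3]{YYK} is the case of the first assertion in which $U\in C^2(\R^n)$, $W=\Phi(V)$ and $c$ is constant. In Theorem 5, $W$ is allowed to be unbounded near the origin.

\section{Conclusion}

For autonomous It\^o systems with continuous coefficients, a weakened form of the criterion of Yu, Yin and Khoo is necessary and sufficient for finite-time stability with a settling time that is continuous at the origin. If the settling times are also locally uniformly integrable, it determines their worst-case mean. Finite-time stability itself is characterized for scalar systems, for systems with uniqueness in law, and for noise that is nondegenerate off the origin.

Two cases are not settled here. One is that of time-varying coefficients. The other is that of degenerate systems in dimension at least two whose laws are not unique and for which $p_r(x)$ fails to tend to zero at some $x$. The converse theorems assert existence only, and do not give the Lyapunov functions in closed form.

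\end{document}
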